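# Softmax Attention as a Free Construction: A Complete Equational Theory for Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical deep learning seeks to present architectures by generators and relations. We determine the relations for causal softmax transformers. Consider bias-free networks with rotary positions and arbitrary real-analytic tokenwise maps, such as RMSNorm and SwiGLU. We prove that two such networks agree on all sequences of real vectors if and only if one can be rewritten into the other using tokenwise identities and two linear laws. The laws say that a head is linear in its values, and that it depends on its queries and keys only through their score tensor. No assumption is made on weights, widths or depths. Equivalently, attention-only transformers, softmax included, form the free monad on an explicit endofunctor, and full transformers form its coproduct with the tokenwise monad. The positional action must satisfy a non-resonance condition, which is sharp and holds for standard rotary encodings. With biases and additive encodings, four further laws give a complete system. We deduce that every bias-free transformer function has a least circuit, contained in all its implementations, and that this circuit inherits every linear symmetry of the function. The main ingredient is the algebraic independence of nested running averages.

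## 1 Introduction

A transformer is assembled from maps that act on each token separately and from attention heads, which move information between tokens (Vaswani et al., 2017). Categorical deep learning aims to treat such an architecture as an algebraic structure (Gavranović et al., 2024). The generators of this structure are evident. So are some relations, such as a change of basis in the queries that is undone in the keys. What has been missing is a proof that some list of relations is complete.

O'Neill (2025) proposed that stacking attention layers is a *free* construction, and that one framework should account for stacking, positional encodings, equivariance and circuits. His treatment concerns the linear query, key and value maps. It leaves open softmax, normalisation, variable length and the interaction with MLPs. Once these are restored, freeness becomes a strong claim about functions: no combination of heads and MLPs, however deep, can cancel or imitate a head except for reasons of linear algebra.

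We prove this claim for causal transformers. Our results are as follows.

1. **Completeness and the Free Monad.** Every identity between bias-free transformers follows from tokenwise identities and two linear laws (Theorem 3.1). Transformers therefore form the coproduct of the tokenwise monad and a free monad (Theorem 3.4).
2. **Positional Encodings and Biases.** When the tokenwise maps include multiplication, completeness holds exactly for non-resonant positional actions (Theorem 4.1). For networks with biases and additive encodings, we give a complete system with four more laws (Theorem 4.2).
3. **Least Circuits.** Every bias-free transformer function has a canonical circuit contained in each of its implementations. It simultaneously minimises depth, total value dimension and the set of attention patterns. More powerful analytic MLPs cannot improve any of these (Theorem 5.2).
4. **Equivariance.** The least circuit of an equivariant function is equivariant in every layer. For a connected group, all its attention patterns are invariant (Theorem 6.1).

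The proof first rewrites a network as a tokenwise function of a *reduced* list of heads. It then expands these heads as power series in nested running averages. We show that these averages are algebraically independent, so one can differentiate with respect to any one of them while holding the others fixed. The resulting derivatives show that reduced heads satisfy no analytic relation.

Throughout, equality means exact equality on real input vectors at all sequence lengths. Completeness is relative to the identities of the tokenwise maps, which we do not classify. For attention-only networks those identities are just linear algebra.

## 2 Background

### 2.1 Category Theory Preliminaries

**Definition 2.1 (Tokenwise Theory).** A *tokenwise theory* $\mathsf T$ is a family of sets $\mathsf T_m$ of real-analytic functions $\mathbb R^m\to\mathbb R$ vanishing at $0$, which contains all linear forms and is closed under composition.

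The smallest theory, $\mathsf{Lin}$, consists of the linear forms. The largest is denoted $\mathsf{An}$. The theory generated by linear maps, RMSNorm with $\varepsilon>0$, and SwiGLU describes LLaMA-style decoders.

A *$\mathsf T$-algebra* is a set with operations indexed by $\mathsf T$ that obey all identities true in $\mathsf T$. It is in particular a vector space. Free $\mathsf T$-algebras define a monad, also written $\mathsf T$, on the category $\mathsf{Vect}$ of all real vector spaces.

We use two standard facts (Kelly, 1980; Hyland et al., 2006). An endofunctor $H$ of $\mathsf{Vect}$ that preserves filtered colimits has a free monad $H^*$, whose algebras are the linear maps $H(X)\to X$. The coproduct of monads $\mathsf T+H^*$ exists, and its algebras are the vector spaces carrying both structures, with no further compatibility condition.

### 2.2 Positional Encodings

A rotary encoding (Su et al., 2021) is a monoid action $t\mapsto\rho^t$ of $(\mathbb N,+)$, where $\rho$ is an orthogonal matrix. Let $\mathcal P$ be the real span of the entries of $\rho^t$, viewed as functions of $t$. Its complexification $\mathcal P_{\mathbb C}$ has as a basis the functions $t\mapsto\lambda^t$, where $\lambda$ runs over the eigenvalues of $\rho$. Taking $\rho=I$ gives attention without a positional encoding.

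**Definition 2.2 (Non-Resonance).** The action is *non-resonant* if no quotient of two distinct eigenvalues of $\rho$ is a root of unity.

We fix $\rho$ and assume it non-resonant, except in Section 4.1.

### 2.3 Self-Attention Mechanisms

A *word* is a sequence $w=(\xi_1,\dots,\xi_n)$ in $\mathbb R^d$ with $n\ge1$. Write $w_{\le j}$ for its prefix of length $j$. A *feature* is a real function on words, thought of as an activation at the last position. The coordinates of the last token are features $x=(x_1,\dots,x_d)$, and $V$ denotes their span.

For a vector space $X$, define the space of *scores*
$$\mathrm{Sc}(X)=X\otimes\mathcal P\otimes X .$$
If $X$ consists of features and $s=\sum_c q_c\otimes p_c\otimes k_c$, put
$$s(w,j)=\sum_c q_c(w)\,p_c(n-j)\,k_c(w_{\le j}).$$
The *head* with score $s$ and value $v$ is the feature
$$(A_sv)(w)=\frac{\sum_{j=1}^n e^{s(w,j)}\,v(w_{\le j})}{\sum_{j=1}^n e^{s(w,j)}} .$$

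The usual rotary score $q(w)^\top\rho^{\,n-j}k(w_{\le j})$ has this form, and every score is a sum of rotary scores. A vector-valued head is a list of scalar heads with the same score. Residual connections and output projections are linear. Thus every activation of a bias-free causal transformer over $\mathsf T$ lies in $F_{\mathsf T}(V)$, the smallest space of features containing $V$ and closed under $\mathsf T$ and under heads.

### 2.4 Related Work

**Categorical approaches** describe learning through parametric maps (Cruttwell et al., 2022) and architectures through monads (Gavranović et al., 2024). The free-monad view of attention is due to O'Neill (2025). Our endofunctor differs from his, and our proofs do not use his results. Khatri et al. (2024), Wang-Maścianica and Khatri (2026), and Wang et al. (2026) give calculi for reasoning about transformers. To our knowledge, none has been shown complete for equality of the computed functions.

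**Identifiability** results come closest to ours. For feedforward networks, Vlačić and Bölcskei (2021) relate functional equivalence to rewriting by symmetries of the activation. Independence of heads in one attention layer is known (Tran et al., 2025, 2026; Kim and Kim, 2026). Henry et al. (2025) treat generic deep unnormalised attention, and Konda (2026a) treats single-head softmax stacks using Taylor expansions.

The strongest earlier result we know is that of Konda (2026b), who identifies generic LLaMA-style decoders up to an explicit gauge group. At non-generic parameters, he identifies the sublayers among decoders of the same depth and stream width, provided each block has a head whose pattern occurs in no other block. He also exploits the independence of exponentiated scores. His results hold at finite context length and reach individual weights, which ours do not. Ours cover all parameters and compare networks of different depths and tokenwise architectures. Shahverdi et al. (2026) showed that identifiability implies layerwise equivariance, and Section 6 follows that idea. Ông and Bökman (2026) treat equivariance of a single attention layer.

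**Difference and differential algebra** supply our methods. Appendix A adapts the arguments of Abramov (1971) and Karr (1981) on summation. Its theorem is an analogue, for averages, of Rota's (1969) realisation of free Baxter algebras by partial sums. Lemma B.1 is an argument of Kolchin–Ostrowski type (Kolchin, 1968).

## 3 Causal Self-Attention as a Free Construction

### 3.1 A Complete System of Laws

*Terms* are built from variables, the operations of $\mathsf T$, and head symbols $A_\sigma v$. Here $v$ is a term and $\sigma$ is a finite formal sum $\sum_c q_c\otimes p_c\otimes k_c$, with $q_c,k_c$ terms and $p_c\in\mathcal P$. The laws are:

- **(T)** All true identities between terms without heads.
- **(OV)** $A_\sigma(\alpha u+\beta v)=\alpha A_\sigma u+\beta A_\sigma v$ for $\alpha,\beta\in\mathbb R$.
- **(QK)** $A_\sigma v=A_{\sigma'}v$ whenever the queries and keys of $\sigma,\sigma'$ are linear forms in the variables and the two sums are equal as tensors.

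The names refer to the OV and QK circuits of Elhage et al. (2021). Law (QK) amounts to reordering summands, deleting zero summands and using trilinearity. An equation is *derivable* if it follows from the laws by substitution and replacement of equals.

**Theorem 3.1 (Completeness).** *For every tokenwise theory $\mathsf T$, two terms define the same feature if and only if their equality is derivable from (T), (OV) and (QK).*

Let $\mathcal O_a$ be the space of real-analytic germs at $0\in\mathbb R^{d+a}$ that vanish at $0$. We regard $\mathcal O_a$ as a subspace of $\mathcal O_{a+1}$. A *program* is a list
$$(s_a,v_a)\in\mathrm{Sc}(\mathcal O_{a-1})\times\mathcal O_{a-1},\qquad 1\le a\le N .$$
It defines features near the zero word of each length by $y_a=A_{s_a}v_a$, where all germs are evaluated at $(x,y_1,\dots,y_{a-1})$. The program is *reduced* if, for each score $s$, the family $(v_a:s_a=s)$ is linearly independent.

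Being reduced is a condition on germs alone and makes no reference to attention. The main work of the paper is to show that it rules out every relation.

**Theorem 3.2 (Independence of Heads).** *Let $y=(y_1,\dots,y_N)$ come from a reduced program, and let $\Phi$ be an analytic germ at $0\in\mathbb R^{d+N}$. If $\Phi(x,y)$ vanishes near the zero word of every length, then $\Phi=0$.*

The proof is in Appendices A and B. The remaining step is linear algebra.

**Lemma 3.3 (Normal Form).** *For any finite set of terms there is a reduced program, with queries, keys and values in $\mathsf T$, such that each term is derivably equal to $\varphi(x,y)$ for some $\varphi\in\mathsf T_{d+N}$.*

*Proof.* Start with the empty program and process subterms from the inside out. Variables and tokenwise operations are handled by (T).

Consider a head whose arguments have been processed. They give $s\in\mathrm{Sc}(\mathsf T_{d+N})$ and $v\in\mathsf T_{d+N}$. Any two formal sums representing $s$ are interchangeable: express their queries and keys in a common basis by (T), then apply (QK). If $v=\sum_{a:s_a=s}c_av_a$ for some scalars $c_a$, then (OV) gives
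$$A_sv=\sum_{a:\,s_a=s}c_ay_a. \tag{1}$$
Otherwise append $(s,v)$ to the program. It remains reduced, and (1) holds with a single summand. ∎

*Proof of Theorem 3.1.* The laws hold for features. Conversely, apply Lemma 3.3 to two terms defining the same feature, obtaining $\varphi(x,y)$ and $\psi(x,y)$. By Theorem 3.2, $\varphi$ and $\psi$ have the same germ at $0$. Hence $\varphi=\psi$. ∎

### 3.2 From Completeness to a Free Monad

Let $\mathbb R[S]$ denote the vector space with basis a set $S$. Define an endofunctor of $\mathsf{Vect}$ by
$$H(X)=\mathbb R[\mathrm{Sc}(X)]\otimes X=\bigoplus_{s\in\mathrm{Sc}(X)}X .$$
It has the parametric form "parameters $\otimes$ data", with one basis vector for each score. It preserves filtered colimits, since each operation used to build it does.

**Theorem 3.4 (Transformers as a Free Construction).** *Evaluation of terms gives an isomorphism*
$$(\mathsf T+H^*)(V)\;\cong\;F_{\mathsf T}(V),$$
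*under which Kleisli composition is composition of networks. In particular, attention-only softmax transformers form the free monad $H^*$.*

*Proof.* A model of the laws is a $\mathsf T$-algebra $X$ with a linear map $A_s:X\to X$ for each $s\in\mathrm{Sc}(X)$. Such a family is the same as a linear map $H(X)\to X$. So the models are the $(\mathsf T+H^*)$-algebras, and the free model on $V$ is the set of terms modulo derivability. Theorem 3.1 identifies this set with $F_{\mathsf T}(V)$. Kleisli composition is substitution of terms, which evaluates to composition of networks. ∎

We will use freeness in the following concrete form. Write $F=F_{\mathsf{An}}(V)$, and let $W\subseteq F$ be the span of $V$ and all heads.

**Corollary 3.5 (Structure of the Feature Space).** *Each $A_s$ is injective on $F$, and*
$$W=V\oplus\bigoplus_{s\in\mathrm{Sc}(F)}A_sF .$$
*Linearly independent elements of $W$ satisfy no nonzero analytic relation.*

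*Proof.* Apply Lemma 3.3 to any finite set of heads. By Theorem 3.2, the map $\varphi\mapsto\varphi(x,y)$ is injective, so the scores and values in the program can be identified with those in $F$. In (1), distinct scores involve disjoint sets of $y_a$, and the right side vanishes only if $v=0$. This proves the first sentence. Finitely many linearly independent elements of $W$ become independent linear forms in $(x,y)$, so Theorem 3.2 gives the second. ∎

For attention-only networks, the features of depth at most $\ell$ are therefore given by $X_0=V$ and $X_{\ell+1}=V\oplus H(X_\ell)$. This is the standard chain constructing $H^*(V)$.

## 4 Positional Encodings and Biases

### 4.1 Rotary Encodings as Non-Resonant Monoid Actions

Standard rotary encodings have eigenvalues $e^{\pm i\theta_r}$ with $\theta_r=10000^{-2r/d_k}$. These angles are algebraic. Since $\pi$ is transcendental, no nonzero sum or difference of them is a rational multiple of $\pi$. So the action is non-resonant. The same holds for any floating-point angles.

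Our converse requires $\mathsf T$ to contain multiplication. SwiGLU provides it, because $\mathrm{SiLU}(a)b-\mathrm{SiLU}(-a)b=ab$.

**Theorem 4.1 (Non-Resonance Is Necessary).** *Suppose $\mathsf T$ contains multiplication. The laws (T), (OV) and (QK) are complete if and only if $\rho$ is non-resonant.*

*Proof.* One direction is Theorem 3.1. For the other, let $\lambda,\lambda'$ be eigenvalues whose quotient has finite order $m\ge2$. For $0\le r<m$, the function $\lambda^{t-r}-(\lambda')^{t-r}$ is nonzero and vanishes when $t\equiv r\pmod m$. Its real or imaginary part is a nonzero $p_r\in\mathcal P$ with the same vanishing.

Take distinct input variables $q_r,k_r$ and $v_1,\dots,v_{2^m}$. For $I\subseteq\{0,\dots,m-1\}$, put $s_I=\sum_{r\in I}q_r\otimes p_r\otimes k_r$. For all $w$ and $j$,
$$\sum_I(-1)^{|I|}e^{s_I(w,j)}=\prod_r\bigl(1-e^{s_{\{r\}}(w,j)}\bigr)=0 .$$
Thus the square matrix $(A_{s_I}v_c)_{I,c}$ has the nonzero left null vector $\bigl((-1)^{|I|}\sum_je^{s_I(w,j)}\bigr)_I$. Its determinant is the zero feature.

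This identity is not derivable. In the free $\mathsf T$-algebra on the input variables and $4^m$ new variables, the scores $s_I$ are distinct. Choose linear maps $A_{s_I}$ sending the $v_c$ to the new variables, and set all other $A_s$ to zero. This is a model of the laws in which the determinant is nonzero. ∎

### 4.2 Additive Encodings and Biases

Adding a fixed vector to each input position is a bijection on words. A common additive encoding, sinusoidal or learned, therefore does not affect which identities hold.

Biases do create new identities. Take $\rho=I$, so that $\mathrm{Sc}(X)=X\otimes X$, and allow *all* real-analytic functions $\mathbb R^m\to\mathbb R$ as tokenwise maps. This covers GPT-2-style decoders with biases, GELU and LayerNorm with $\varepsilon>0$. The following laws hold:

- **(N)** $A_s1=1$.
- **(S)** $A_{s+q\otimes1}v=A_sv$.
- **(B)** $A_s(e^k)\cdot A_{s+1\otimes k}v=A_s(e^kv)$.
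- **(P)** $A_s(e^k)=\exp\operatorname{arsinh}\tfrac12\bigl(A_s(e^k)-A_{s+1\otimes k}(e^{-k})\bigr)$.

The first three are normalisation, shift invariance and Bayes' rule. By (N) and (B), the two heads in (P) are reciprocal. So (P) is an equational way of saying that $A_s(e^k)$ is positive.

**Theorem 4.2 (Completeness with Biases).** *In this setting, two terms define the same feature if and only if their equality is derivable from (T), (OV), (QK), (N), (S), (B) and (P).*

The proof is in Appendix C. We now return to the bias-free setting.

## 5 Transformer Circuits as Invariants of the Function

### 5.1 Paths as a Normal Form

Elhage et al. (2021) expand an attention-only network as a sum over paths, or "virtual heads". Their expansion is computed from the weights. After collecting terms, it depends only on the function.

**Corollary 5.1 (Uniqueness of the Path Expansion).** *Every $f\in F_{\mathsf{Lin}}(V)$ has a unique expression as a finite sum*
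$$f=\sum_{m\ge0}\ \sum_{s_1,\dots,s_m}A_{s_1}\cdots A_{s_m}v_{s_1,\dots,s_m},\qquad v_{s_1,\dots,s_m}\in V .$$

*Proof.* Existence follows from (OV). If such a sum vanishes, Corollary 3.5 shows that its term with $m=0$ vanishes, as does the total argument of each $A_{s_1}$. Induct on the largest $m$. ∎

### 5.2 The Least Circuit

For a subspace $C\subseteq F$, let $\mathsf T(C)$ be the space of features $\varphi(c_1,\dots,c_m)$ with $\varphi\in\mathsf T_m$ and $c_i\in C$.

A *$\mathsf T$-circuit* is an eventually constant chain $V=C_0\subseteq C_1\subseteq\cdots$ in which $C_\ell$ is spanned by $C_{\ell-1}$ and finitely many heads $A_sv$, with $s\in\mathrm{Sc}(\mathsf T(C_{\ell-1}))$ and $v\in\mathsf T(C_{\ell-1})$. Write $C$ for its union. Its *depth* is the least $L$ with $C_L=C$. It *computes* a vector-valued function $f$ if all coordinates of $f$ lie in $\mathsf T(C)$.

Every transformer gives a circuit: let $C_\ell$ be spanned by the inputs and the head outputs of the first $\ell$ layers. By Corollary 3.5,
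$$C_\ell=V\oplus\bigoplus_sA_sU_{s,\ell}, \tag{2}$$
where $U_{s,\ell}$ is the span of the values used with score $s$ in those layers. Put $U_s=\bigcup_\ell U_{s,\ell}$. The *patterns* of the circuit are the scores with $U_s\ne0$, and its *total value dimension* is $\sum_s\dim U_s$.

**Theorem 5.2 (Least Circuit).** *Let $f$ be computed by some $\mathsf T$-circuit. There is a unique $\mathsf T$-circuit $(E_\ell)$ computing $f$ such that every $\mathsf{An}$-circuit $(C_\ell)$ computing $f$ satisfies*
$$E\subseteq C\qquad\text{and}\qquad E\cap C_\ell\subseteq E_\ell\quad\text{for all }\ell .$$

Thus every implementation of $f$ contains each pattern of $E$, and its values for that pattern span those of $E$. Its head outputs determine those of $E$ *linearly*, although its MLPs are arbitrary. It is also at least as deep as $E$. Since $E$ is itself a $\mathsf T$-circuit, enlarging the tokenwise theory never saves a layer, a pattern or a value dimension.

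*Proof.* First, finite-dimensional subspaces $E,C\subseteq W$ satisfy
$$\mathsf T(E)\cap\mathsf{An}(C)=\mathsf T(E\cap C). \tag{3}$$
To see the nontrivial inclusion, extend a basis $b$ of $E\cap C$ to bases $(b,b')$ of $E$ and $(b,b'')$ of $C$. The list $(b,b',b'')$ is linearly independent. By Corollary 3.5, an equality $\psi(b,b')=\varphi(b,b'')$ of features holds identically in these arguments. Hence $\psi(b,b')=\psi(b,0)$, which lies in $\mathsf T(E\cap C)$ when $\psi\in\mathsf T$.

Now choose a $\mathsf T$-circuit computing $f$ whose union $E$ has least dimension, with value spaces $U_s$. Let $(C_\ell)$ be any $\mathsf{An}$-circuit computing $f$, with value spaces $U'_{s,\ell}$. Set $D_\ell=E\cap C_\ell$. By (2) and Corollary 3.5,
$$D_\ell=V\oplus\bigoplus_sA_s(U_s\cap U'_{s,\ell}).$$
By (3), $U_s\cap U'_{s,\ell}\subseteq\mathsf T(D_{\ell-1})$. If this intersection is nonzero, then also
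$$s\in\mathrm{Sc}(\mathsf T(E))\cap\mathrm{Sc}(\mathsf{An}(C_{\ell-1}))=\mathrm{Sc}(\mathsf T(D_{\ell-1})),$$
because $\mathrm{Sc}$ preserves intersections of subspaces. So $(D_\ell)$ is a $\mathsf T$-circuit, and it computes $f$ by (3). Minimality gives $E\cap C=E$.

Finally, the $\mathsf T$-circuits with union $E$ are closed under layerwise sums. Since $E$ is finite-dimensional and each chain stabilises, there is a largest one, $(E_\ell)$. It contains $(D_\ell)$. Uniqueness follows from the two inclusions in the statement. ∎

## 6 Equivariance Properties of the Least Circuit

A standard way to build an equivariant transformer is to combine invariant scores with equivariant values. For connected groups, every equivariant transformer function arises in this way.

Let a group $G$ act linearly on $\mathbb R^d$, and hence tokenwise on words. Write $g^*u=u\circ g$.

**Theorem 6.1 (Symmetries Lift to Every Layer).** *Suppose that a transformer function $f$ is equivariant for a linear action of $G$ on its outputs. Then each layer $E_\ell$ of its least circuit is $G$-stable. The group permutes the patterns, and $g^*U_{s,\ell}=U_{g^*s,\ell}$.*

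*If $G$ is a connected Lie group, every pattern is invariant, and its minimal spaces of queries, keys and values are representations of $G$.*

*Proof.* Pullback preserves $V$, commutes with tokenwise maps, and satisfies $g^*(A_sv)=A_{g^*s}(g^*v)$. So $(g^*E_\ell)$ is a circuit computing $g^*f$, and hence $f$. Theorem 5.2 and a comparison of dimensions give $g^*E=E$, and then $g^*E_\ell=E_\ell$. The claim about values follows from (2).

A connected Lie group is generated by one-parameter subgroups. These are divisible, so they act trivially on the finite set of patterns. For an invariant tensor $s$, the smallest subspaces $Q,K$ with $s\in Q\otimes\mathcal P\otimes K$ are $G$-stable. ∎

## 7 Discussion

The laws (OV) and (QK) involve only the linear structure studied by O'Neill (2025). Theorem 3.1 shows that this structure accounts for every identity that attention contributes to a bias-free causal transformer. Softmax adds no relation, either between heads or with the MLPs. The existence of least circuits and the lifting of symmetries both follow from this fact.

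**Scope and Future Directions.** Each of the following changes to our setting creates a new identity. None of these identities is derivable, since a model of the laws may interpret the $A_s$ as arbitrary linear maps.

- *Bounded length.* On words of length at most $n$, uniform attention satisfies $\prod_{j=1}^n(A_0-1/j)=0$, by the Cayley–Hamilton theorem.
- *No mask.* Unmasked attention satisfies $A_sA_0=A_0$.
- *Non-analytic maps.* With ReLU, one has $\mathrm{ReLU}(A_s\,\mathrm{ReLU}\,v)=A_s\,\mathrm{ReLU}\,v$.
- *Continuous positions.* The average $Mu(t)=t^{-1}\int_0^tu$ satisfies the Reynolds identity $Mu\,Mv=M(u\,Mv+v\,Mu-Mu\,Mv)$ (Rota, 1964).

We do not treat finite vocabularies, approximate equality, or biases combined with rotary encodings. We also give no bound on the length at which two inequivalent networks first differ. Finding such a bound, and a complete system for unmasked attention, are natural next problems.

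## Appendix A. Proof of the Independence of Nested Averages

Let $\Lambda\subseteq\mathbb C^\times$ be the group generated by the eigenvalues of $\rho$. Let $\mathcal X$ be the smallest set of symbols that contains $x_1,\dots,x_d$, and contains a symbol $[\lambda,\mu]$ for each $\lambda\in\Lambda$ and each nonconstant monomial $\mu$ in elements of $\mathcal X$. Monomials have coefficient $1$. We call the symbols $[\lambda,\mu]$ *trees*, and evaluate them recursively on words of length $n$ by
$$[\lambda,\mu](w)=\frac1n\sum_{j=1}^n\lambda^{n-j}\mu(w_{\le j}).$$

**Theorem A.1 (Independence of Nested Averages).** *No nonzero element of the polynomial ring $\mathcal A=\mathbb C[\mathcal X]$ vanishes on all words.*

Every finite set of trees lies in a list of distinct trees $z_a=[\lambda_a,\mu_a]$, $1\le a\le N$, where $\mu_a$ involves only $x,z_1,\dots,z_{a-1}$. Fix such a list. Introduce indeterminates $n,S_1,\dots,S_N$ and put
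$$\mathcal R_a=\mathbb C(n)[S_1,\dots,S_a].$$
An element of $\mathcal R_a$ can be evaluated on every sufficiently long word, by taking $n$ to be the length and $S_b=nz_b$.

For $\xi\in\mathbb R^d$, let $u_a(\xi)=\mu_a(\xi,S_1/n,\dots,S_{a-1}/n)$. Define
$$\sigma_\xi n=n-1,\qquad \sigma_\xi S_a=\lambda_a^{-1}\bigl(S_a-u_a(\xi)\bigr).$$
This substitution is triangular, so it is an automorphism of each $\mathcal R_a$. It describes deletion of a last token $\xi$. Indeed, $S_a(w\xi)=\lambda_aS_a(w)+\mu_a(w\xi)$, and so for all sufficiently long $w$,
$$(\sigma_\xi\Psi)(w\xi)=\Psi(w). \tag{A.1}$$

Grade $\mathbb C[n^{\pm1},S_1,\dots,S_N]$ by $\deg n=\deg S_a=1$. Each $u_a(\xi)$ is homogeneous of degree $0$. The next lemma says that a sum of terms of degree $0$ telescopes only for linear reasons.

**Lemma A.2 (No Hidden Telescoping).** *Let $\lambda\in\mathbb C^\times$ and $\Psi\in\mathcal R_a$. Suppose that, for every $\xi$, the element $\Psi-\lambda\sigma_\xi\Psi$ lies in $\mathbb C[n^{\pm1},S]$ and has degree at most $0$. Then*
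$$\Psi=c+c_0n+\sum_{b\le a,\ \lambda_b=\lambda}c_bS_b$$
*with constant coefficients, where $c_0=0$ unless $\lambda=1$. Consequently,*
$$\Psi-\lambda\sigma_\xi\Psi=(1-\lambda)c+c_0+\sum_{b\le a,\ \lambda_b=\lambda}c_bu_b(\xi). \tag{A.2}$$

*Proof.* We first show that $\Psi$ has no poles in $n$. Fix $\xi$, and let $L_\alpha\subset\mathbb C(n)$ be the ring of functions regular at $\alpha\in\mathbb C$. For $\alpha\ne0$, all $u_b(\xi)$ lie in $L_\alpha[S]$, so $\sigma_\xi$ maps $L_{\alpha-1}[S]$ onto $L_\alpha[S]$. With the hypothesis, this gives
$$\Psi\in L_\alpha[S]\iff\sigma_\xi\Psi\in L_\alpha[S]\iff\Psi\in L_{\alpha-1}[S]\qquad(\alpha\neq0).$$
A pole at a negative integer $\beta$ would force poles at $\beta-1,\beta-2,\dots$. A pole at any other $\beta$ would force poles at $\beta+1,\beta+2,\dots$. There are only finitely many poles, so $\Psi\in\mathbb C[n,S]$.

Now induct on $a$, and for fixed $a$ on the degree of $\Psi$ in $S_a$, treating all $\lambda$ together. If $a=0$, then $\Psi(n)-\lambda\Psi(n-1)$ is constant. Thus $\Psi$ is constant when $\lambda\ne1$ and affine when $\lambda=1$.

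Let $a\ge1$. We may assume that $\Psi'=\partial\Psi/\partial S_a$ is nonzero. No $u_b$ with $b\le a$ involves $S_a$. Hence, with $\lambda'=\lambda/\lambda_a$,
$$\Psi'-\lambda'\sigma_\xi\Psi'=\frac{\partial}{\partial S_a}\bigl(\Psi-\lambda\sigma_\xi\Psi\bigr),$$
which has degree at most $-1$. By induction, $\Psi'$ has the stated form for $\lambda'$, with coefficients $c',c'_0,c'_b$. Expression (A.2) for $\Psi'$ is homogeneous of degree $0$, so it must vanish for every $\xi$.

The monomials $\mu_b$ with $\lambda_b=\lambda'$ are distinct and nonconstant. Therefore all $c'_b$ vanish, and $(1-\lambda')c'+c'_0=0$. At most one of these two summands can be nonzero, so both vanish. Thus $\Psi'=c'\ne0$ and $\lambda=\lambda_a$. The element $\Psi-c'S_a$ lies in $\mathcal R_{a-1}$ and satisfies the hypothesis. Induction finishes the proof. ∎

**Lemma A.3 (No Stable Ideals).** *If $J\ne0$ is an ideal of $\mathcal R_a$ with $\sigma_\xi^{-1}J\subseteq J$ for all $\xi$, then $1\in J$.*

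*Proof.* Induct on $a$. The ring $\mathcal R_0$ is a field. For $a\ge1$, let $D$ be the least $S_a$-degree of a nonzero element of $J$. The coefficients of $S_a^D$ in the elements of $J$ of $S_a$-degree at most $D$ form a nonzero ideal of $\mathcal R_{a-1}$. This ideal is stable, because $\sigma_\xi^{-1}S_a\in\lambda_aS_a+\mathcal R_{a-1}$. By induction it contains $1$. If $D=0$, we are done.

Otherwise $J$ contains an element $G=S_a^D+gS_a^{D-1}+\cdots$. The element $\sigma_\xi^{-1}G-\lambda_a^DG$ of $J$ has smaller degree, so it is zero. Thus $G=\lambda_a^D\sigma_\xi G$. Comparing coefficients of $S_a^{D-1}$ gives
$$g-\lambda_a\sigma_\xi g=-D\,u_a(\xi)\qquad\text{for all }\xi .$$
Apply Lemma A.2 to $g\in\mathcal R_{a-1}$. It shows that $\mu_a$ is a linear combination of $1$ and the $\mu_b$ with $b<a$ and $\lambda_b=\lambda_a$. These are distinct monomials, a contradiction. ∎

*Proof of Theorem A.1.* Let $J\subseteq\mathcal R_N$ consist of the elements that vanish on all sufficiently long words. It is a proper ideal, and it is stable by (A.1). So $J=0$.

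Suppose that a polynomial $\Phi(x,z_1,\dots,z_N)$ vanishes on all words. For each $\xi$, the element $\Psi=\Phi(\xi,S/n)$ vanishes on all words ending in $\xi$. By (A.1), $\sigma_\xi^{-1}\Psi\in J$, so $\Psi=0$. As $\xi\in\mathbb R^d$ was arbitrary, $\Phi=0$. ∎

## Appendix B. Proof of the Independence of Heads

### B.1 Expanding a Head in Trees

Grade $\mathcal A$ by giving each $x_i$ weight $1$ and giving $[\lambda,\mu]$ the weight of $\mu$. Let $\widehat{\mathcal A}$ be the product of the graded pieces, and let $\mathfrak m$ be its ideal of series without constant term. At each length, an element of weight $r$ evaluates to a homogeneous polynomial of degree $r$ in the input entries. So an element of $\widehat{\mathcal A}$ gives a formal Taylor series at the zero word of every length. By Theorem A.1, these series determine it.

Write $\langle\lambda\rangle$ for the basis elements of the group algebra $\mathbb C[\Lambda]$. Embed $\mathcal P_{\mathbb C}$ in it by sending $t\mapsto\lambda^t$ to $\langle\lambda\rangle$. Let $\mathcal K$ be the completion of $\mathcal A\otimes\mathbb C[\Lambda]\otimes\mathcal A$ by total weight. We call its elements *kernels*.

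The algebraic tensor product $\widehat{\mathcal A}\otimes\mathbb C[\Lambda]\otimes\widehat{\mathcal A}$ is a subring of $\mathcal K$, whose elements have *finite rank*. Elements of $\widehat{\mathcal A}$ multiply kernels through the left factor. The derivations $\partial_z=\partial/\partial z$, for $z\in\mathcal X$, also act on the left factor. We write $v^\sharp=1\otimes1\otimes v$.

Let $\mathcal K_+$ be the ideal of kernels involving only nonconstant right monomials. For a tree $z=[\lambda,\mu]$, let $\kappa_z\in\widehat{\mathcal A}$ be the coefficient of $\langle\lambda\rangle\otimes\mu$ in $\kappa$. A kernel in $\mathcal K_+$ is determined by these coefficients. Define the $\widehat{\mathcal A}$-linear map
$$M:\mathcal K_+\to\mathfrak m,\qquad M\kappa=\sum_z\kappa_z\,z .$$
For each tree $z$, the product rule gives
$$\partial_z(M\kappa)=\kappa_z+M(\partial_z\kappa). \tag{B.1}$$

Sending $f\otimes\langle\lambda\rangle\otimes g$ to $f(w)\lambda^{n-j}g(w_{\le j})$ defines a ring homomorphism from kernels to Taylor series. Under these homomorphisms, $M$ becomes the average over $j$.

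Suppose that the queries, keys and value of a head $y=A_sv$ have Taylor series represented in $\mathfrak m$. Then so does $y$, and its representative is determined by
$$Zy=M(e^sv^\sharp),\qquad Z=1+M(e^s-1). \tag{B.2}$$
Germs act on $\mathfrak m$ by substitution. Thus all features of a program are represented in $\mathfrak m$, and we identify them with their representatives.

### B.2 Independence of Exponential Kernels

**Lemma B.1.** *Let $s_1,\dots,s_m$ be distinct elements of $\mathfrak m\otimes\mathcal P_{\mathbb C}\otimes\mathfrak m$. If $r_i\in\widehat{\mathcal A}\otimes1\otimes\widehat{\mathcal A}$ and $\sum_ir_ie^{s_i}=0$, then all $r_i=0$.*

*Proof.* Let $\bar\Lambda$ be $\Lambda$ modulo its torsion subgroup, and pass to kernels over $\mathbb C[\bar\Lambda]$. The $s_i$ remain distinct by non-resonance, and nonzero $r_i$ remain nonzero. The ring $\mathbb C[\bar\Lambda]$ is a Laurent polynomial ring. So the weight completion $B$ of $\mathbb C[\bar\Lambda]\otimes\mathcal A$ is a domain. View kernels as formal series in the left variables, with coefficients in $B$.

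We rule out relations with arbitrary nonzero finite-rank coefficients $r_i$. Take a shortest one. It has at least two terms, since exponentials are invertible. The kernel $s_2-s_1$ is nonzero and has no term constant on the left. So some $\partial=\partial_z$, $z\in\mathcal X$, gives $u=\partial(s_2-s_1)\ne0$.

Differentiate the relation and eliminate its first term:
$$\sum_{i\ge2}\bigl(r_1\partial r_i-r_i\partial r_1+r_1r_i\,\partial(s_i-s_1)\bigr)e^{s_i}=0 .$$
The coefficients have finite rank, so they vanish by minimality. In particular,
$$r_1r_2u=r_2\partial r_1-r_1\partial r_2 . \tag{B.3}$$

Choose a nonzero coefficient $\beta\in B$ of $u$. It has no term of weight $0$, so it lies outside $\mathbb C$ and is transcendental over $\mathbb C$. By Chevalley's theorem, a valuation on a field extends to every larger field, possibly with a larger value group (Engler and Prestel, 2005, §3.1). Extending minus the degree on $\mathbb C(\beta)$, we obtain a valuation $\nu$ on the fraction field of $B$ that is trivial on $\mathbb C$ and has $\nu(\beta)<0$.

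The coefficients of a finite-rank kernel $r$ span a finite-dimensional complex space. Hence their valuations attain a minimum, which we call $\nu(r)$, with $\nu(0)=\infty$. We have
$$\nu(\partial r)\ge\nu(r),\qquad\nu(rr')=\nu(r)+\nu(r').$$
The inequality holds because the coefficients of $\partial r$ are integer multiples of those of $r$. For the equality, divide each nonzero factor by a coefficient of least valuation and reduce to the residue field. Both reductions are nonzero, and formal series over a field, in any set of variables, form a domain.

Since $\nu(u)\le\nu(\beta)<0$, the left side of (B.3) has valuation less than $\nu(r_1)+\nu(r_2)$. The right side has valuation at least this sum. This is a contradiction. ∎

### B.3 Proof of Theorem 3.2

We show by induction on $N$ that the substitution $\Phi\mapsto\Phi(x,y)\in\widehat{\mathcal A}$ is injective on complex formal power series. By Section B.1, this implies the theorem. The case $N=0$ is clear.

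Let $N\ge1$. All queries, keys and values of the program involve only $x,y_1,\dots,y_{N-1}$. By induction, distinct scores remain distinct as kernels. Likewise, the values belonging to one score remain linearly independent over $\mathbb C$ in $\mathfrak m$.

*Step 1: independent kernels.* Define
$$\kappa_a=e^{s_a}v_a^\sharp-y_a(e^{s_a}-1)\in\mathcal K_+ .$$
We claim that these kernels are linearly independent over $\widehat{\mathcal A}$. Suppose $\sum_ac_a\kappa_a=0$. Collect equal exponentials, treating $1$ as $e^0$. For each score $s$ of the program, the coefficient of $e^s$ has the form
$$\sum_{a:\,s_a=s}c_a\otimes1\otimes v_a\;+\;b_s\otimes1\otimes1,\qquad b_s\in\widehat{\mathcal A}.$$
It vanishes by Lemma B.1. These $v_a$, together with $1$, are linearly independent. Hence all $c_a=0$.

*Step 2: independent derivatives.* Differentiate (B.2) with respect to a tree $z$, using (B.1):
$$Z_a\,\partial_zy_a=(\kappa_a)_z+M\bigl((\partial_zs_a)\,e^{s_a}(v_a^\sharp-y_a)\bigr).$$
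In $\partial_zs_a$ only the queries are differentiated. They are series in $x,y_1,\dots,y_{a-1}$, and $\partial_zx=0$. By the chain rule and the $\widehat{\mathcal A}$-linearity of $M$, the last term equals $\sum_{b<a}h_{ab}\,\partial_zy_b$, with $h_{ab}\in\widehat{\mathcal A}$ independent of $z$.

Thus a single triangular matrix carries the vector $(\partial_zy_a)_a$ to $((\kappa_a)_z)_a$ for every tree $z$. Its diagonal entries $Z_a$ have constant term $1$, so it is invertible over $\widehat{\mathcal A}$. By Step 1, for $c_a\in\widehat{\mathcal A}$,
$$\sum_ac_a\,\partial_zy_a=0\ \text{ for all trees }z\quad\Longrightarrow\quad c_1=\dots=c_N=0. \tag{B.4}$$

*Step 3: no relations.* Suppose $\Phi(x,y)=0$. Differentiating by every tree and applying (B.4) gives $(\partial\Phi/\partial y_a)(x,y)=0$ for all $a$. Differentiating by $x_i$ then gives $(\partial\Phi/\partial x_i)(x,y)=0$. So the kernel of the substitution is closed under all partial derivatives. Every element of this kernel has constant term zero, because $x_i,y_a\in\mathfrak m$. Hence every coefficient of $\Phi$ is zero. ∎

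## Appendix C. Proof of Completeness with Biases

We use the following consequence of Theorem B of Cartan (1957). Let $\Phi,g_1,\dots,g_r$ be real-analytic on $\mathbb R^m$. If the germ of $\Phi$ at every point lies in the ideal generated by the germs of the $g_b$, then $\Phi=\sum_bh_bg_b$ with each $h_b$ real-analytic on $\mathbb R^m$.

*Proof of Theorem 4.2.* The laws hold for features. For the converse, we repeat the construction of Lemma 3.3 while maintaining the following data:

- head terms $y_1,\dots,y_N$;
- auxiliary terms $\tau_1,\dots,\tau_r$;
- affine functions $\ell_b$ with $\ell_b(0)=1$, for which $e^{\tau_b}=\ell_b(y)$ is derivable.

A *prepared term* has the form $\Phi(x,y,\tau)$, with $\Phi$ analytic on $\mathbb R^{d+N+r}$. Its *germ* is the germ at the origin of $\Phi(x,y,\log\ell(y))$, with $x,y$ treated as free coordinates. We require the queries, keys and value of each $y_a$ to be prepared terms in earlier data, whose germs form a reduced program.

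*A prepared term with zero germ is derivably zero.* In $\mathbb R^{d+N+r}$, the common zero set of the functions $g_b=e^{\tau_b}-\ell_b(y)$ is an analytic graph over the convex open set where all $\ell_b>0$. By the identity theorem, $\Phi$ vanishes on this graph. The differentials of the $g_b$ are independent everywhere, so $\Phi$ lies locally in the ideal they generate. Cartan's theorem gives $\Phi=\sum_bh_bg_b$. This is an instance of (T), and each $g_b$ is derivably zero.

*Every term is derivably equal to a prepared term.* Only heads need an argument. Consider a head with prepared arguments and value $v$. Separate each query and key into its constant term and a remainder. By (QK), the score becomes
$$s+q\otimes1+1\otimes k,$$
where $k$ and all factors of $s$ have germs vanishing at $0$. By (S), the head equals $A_{s+1\otimes k}v$.

For a prepared term $u$ with constant term $u_0$, laws (N) and (OV) give $A_su=u_0+A_s(u-u_0)$. We have just shown that linear relations between germs are derivable. So the step in Lemma 3.3 applies to $A_s(u-u_0)$. After appending at most one head, it writes $A_su$ as an affine function of $y$ with constant term $u_0$, and the program remains reduced.

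Apply this to $u=e^k$ and to $u=e^kv$. We obtain
$$A_s(e^k)=\ell(y),\qquad A_s(e^kv)=\ell'(y),\qquad\ell(0)=1 .$$
Law (P) supplies a term $\tau$ with $e^\tau=\ell(y)$. Append $\tau$ and $\ell$ to the data, without processing the subterms of $\tau$. Then (B) gives
$$A_{s+1\otimes k}v=e^{-\tau}\ell'(y),$$
which is prepared.

*Conclusion.* Suppose two terms define the same feature, and write their difference as a prepared term. As features, $\tau_b=\log\ell_b(y)$. Hence the $y_a$ agree near each zero word with the features of the reduced program, and the germ of the difference vanishes on them. By Theorem 3.2 this germ is zero. The difference is therefore derivably zero. ∎
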